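# Every simplex pivot rule is quasi-polynomial in the problem size and the inverse relative tolerances when bounds and costs are shifted

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the parameter δ in Kitahara–Mizuno's bound for the simplex algorithm, which can be exponentially small and is NP-hard to compute. We show that δ can be dispensed with if the algorithm may shift bounds and costs within tolerances ε and ω. Consider any linear program with m equations, n variables, an optimal solution and a given feasible basis. We give a randomized shifting scheme under which every rule for selecting an improving variable stops within

$$\left(1+\frac{Z}{\varepsilon\omega}\right)^{\lfloor\log_2 m\rfloor+1}2^{O(\log^5 n)}$$

pivots, where Z bounds the possible decrease of the objective over the ε-relaxed feasible set. With probability at least 1 − 1/n, the last basis is optimal for a problem whose bounds and costs are within ε and ω of the original ones. The constraint matrix is never altered, and nothing is assumed about its conditioning or about degeneracy. We also show that neither kind of shift can be omitted.

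## 1 Introduction

Since the example of Klee and Minty [15], the classical pivot rules of the simplex algorithm have been known to take exponentially many steps in the worst case. They can nevertheless be fast on particular classes. Ye [22] proved this for Dantzig's rule on Markov decision problems with a fixed discount rate. Kitahara and Mizuno [13] carried his argument over to general linear programs. They bounded the number of different basic feasible solutions generated by n⌈(mγ/δ) log(mγ/δ)⌉, where δ and γ are the smallest and largest positive components of the basic feasible solutions. Their later bound for arbitrary improving rules [14] also involves the smallest improving reduced cost.

Kuno, Sano and Tsuruda [17] asked how large the first bound is in general. They showed that, for a bounded feasible set, γ is computable in polynomial time while δ is NP-hard to find. In their experiments they replaced δ by δ⁺, the smallest positive component actually met, which is known only after the run. Can the algorithm itself keep δ⁺ above a value fixed in advance? Our purpose is to show that it can, if bounds and costs may be shifted within tolerances. The resulting bound on the number of pivots holds for every improving rule, and it is quasi-polynomial in n and the inverse relative tolerances.

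Shifting is standard in simplex codes and goes back to Wolfe [21], Harris [9] and the EXPAND procedure of Gill et al. [7]. Those papers give no subexponential bound, and EXPAND can even cycle [8]. Polynomial bounds under random perturbation are known for the shadow vertex rule [2, 11, 20]. The work closest to ours is that of Bach, Black, Huiberts and Kafer [1], who obtain such a bound with perturbed bounds and the same two kinds of tolerance. Their bound is much smaller than ours, but it is specific to that rule. The subexponential bounds of [10, 18] and the recent bounds on degenerate pivots [3, 16, 19] also prescribe the entering variable. We leave that choice free, so Dantzig's, steepest edge, largest improvement, Bland's and random edge rules are all covered. We know of no published subexponential bound for these rules on general linear programs in this setting.

In Section 2, we describe the simplex algorithm with shifts and explain why a direct use of Kitahara–Mizuno's analysis fails. In Section 3, we give the shifting scheme and prove the bound. In Section 4, we derive a bound that depends only on the size and the relative accuracy, for bounded and normalized problems. We also obtain the exact optimal basis when the optimum is primal and dual nondegenerate, and discuss the limits of the result.

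## 2 Behavior of the simplex algorithm with shifts

We deal with the linear program

$$\text{minimize } cx\quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

where $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$, and $c$ is a row vector. We assume that (1) has an optimal basic solution $x^*$ with value $z^*$, and that a feasible basis $B^0$ with basic solution $x^0$ is given. We write $e$ for the all-ones row vector.

### OVERVIEW OF THE SIMPLEX ALGORITHM WITH SHIFTS

For a column vector $u\ge0$ and a row vector $v\ge0$, the shifted problem is

$$P(u,v):\qquad\text{minimize } (c+v)x\quad\text{subject to } Ax=b,\ x\ge -u.$$

In terms of the *slack* $w=x+u$, its constraints have the standard form

$$Aw=b+Au,\qquad w\ge0. \tag{2}$$

Let $B$ be the index set of a feasible basis of (2), so that $w_j=0$ for $j\notin B$. If we increase $u_j$ for some $j\in B$, then $x$ stays where it is, $w_j$ increases by the same amount, and $B$ remains feasible. These are the only changes of $u$ that we make. A change of $v$ affects neither $x$ nor $w$.

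A *pivot* is an ordinary simplex step on $P(u,v)$. A nonbasic variable whose increase lowers $(c+v)x$ enters, and the minimum ratio test gives the leaving variable. A leaving variable always exists, because $Ad=0$ and $d\ge0$ imply $(c+v)d\ge cd\ge0$.

A *pivot rule* is any way of choosing the entering variable among the improving ones and of breaking ties in the ratio test. It may be randomized, and it may use the data and the whole history of the run, including all shifts made so far. It may not foresee random numbers that have not yet been drawn.

Given tolerances $\varepsilon,\omega>0$, we call $(u,v)$ *admissible* if

$$u\ge0,\qquad eu\le\varepsilon,\qquad 0\le v\le\omega e .$$

Let $Z$ be any number with

$$Z\ \ge\ cx^0-\min\{cx\mid Ax=b,\ x\ge-u,\ u\ge0,\ eu\le\varepsilon\}. \tag{3}$$

The minimum is finite by the duality theorem, and it is the value of a single linear program. The only data-dependent quantity in our bound is

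$$\Gamma=1+\frac{Z}{\varepsilon\omega}.$$

### THE ANALYSIS OF KITAHARA–MIZUNO UNDER SHIFTS

This subsection is motivation only and is not used in the proofs.

The analysis in [13] shows that a nondegenerate pivot of Dantzig's rule multiplies the optimality gap by at most $1-\delta/(m\gamma)$. An obvious way to keep basic variables at least $\eta$ is to add $\eta$ to each of their bound shifts before every pivot, much as EXPAND does. Even if $\eta$ could then take the place of $\delta$, the analysis would allow about $m\gamma/\eta$ pivots. The accumulated shift could therefore reach $m\gamma$, whatever the value of $\eta$. A shift must remain useful for many pivots.

We use shifts of about $\log_2m$ different magnitudes. Suppose fewer than $2k$ basic variables are small. A random shift then makes it unlikely that $k$ of them become much smaller, until a large variable becomes small or other shifts interfere. Nested perturbations appear in Wolfe's method [21], and logarithmically many rounds of perturbation are used in [6] to isolate a perfect matching.

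For a general matrix $A$, two obstacles arise.

- A large variable may become small with almost no change in the objective. We limit how often this happens by putting a surcharge on small variables.
- Only basic variables can be shifted, so the pivot rule decides which variables receive shifts. It could use new shifts to cancel old ones. We prevent this by drawing the shifts from a heavy-tailed distribution.

## 3 How to control δ⁺ for general linear programs

Let us fix the constants

$$\ell=\lfloor\log_2m\rfloor+1,\quad \lambda=\lceil\log_2n\rceil,\quad L=\lambda+2,\quad G=2^{16\lambda^2},\quad H=G^{L+1},\quad W=64n^3H .$$

The bound to be proved is

$$T(m,n,\Gamma)=\Gamma^{\ell}\,W^{\ell(\ell+1)/2}=\Gamma^{\ell}\,2^{O(\log^5n)} .$$

### DESCRIPTION OF THE ALGORITHM

Define thresholds $0=\eta_0<\eta_1<\dots<\eta_{\ell+1}$ by

$$\eta_{\ell+1}=4n\varepsilon\Gamma,\qquad \eta_i=\frac{\eta_{i+1}}{\Gamma\,W^{\ell+1-i}},\quad i=\ell,\dots,1. \tag{4}$$

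Then

$$\eta_{i+1}\ge W\eta_i,\qquad \sum_{i=1}^{\ell}\eta_i\le2\eta_\ell=\frac{8n\varepsilon}{W}\le\varepsilon,\qquad \frac{\eta_{\ell+1}}{\eta_1}=T(m,n,\Gamma). \tag{5}$$

For $i=1,\dots,\ell$, we call level $i$ *crowded* if at least $2^{i-1}$ basic variables have $w_j\le\eta_i$.

The shifts use the random integer $\xi=G^{d}\zeta$, where $d$ and $\zeta$ are independent, $\zeta$ is uniform on $\{1,\dots,G\}$, and $d\in\{0,\dots,L\}$ satisfies $\Pr[d\ge t]=2^{-t}$ for $t=0,\dots,L$. Thus $1\le\xi\le H$, and

$$\Pr[d=t]=\Pr[d>t],\qquad t=0,\dots,L-1. \tag{6}$$

The algorithm keeps two families of index sets. The set $C_i$ holds the variables that carry the $i$th surcharge. The set $M_i$ holds those that are not due for a shift of level $i$.

**SHIFTED SIMPLEX**

INPUT: Problem (1), the basis $B^0$, the numbers $\varepsilon,\omega,Z$, and a pivot rule.

OUTPUT: An admissible pair $(u,v)$ with an optimal basis of $P(u,v)$, or "failure".

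- *Step 0.* Set $B=B^0$, $u=0$, $C_0=\dots=C_{\ell-1}=\emptyset$ and $M_1=\dots=M_\ell=\{1,\dots,n\}$.
- *Step 1.* For $i=0,\dots,\ell-1$, insert into $C_i$ every $j\notin C_i$ with $w_j\le\eta_i$.
- *Step 2.* For $i=1,\dots,\ell$ and each $j\in B\setminus M_i$ in increasing order, draw a new $\xi$, add $\eta_i\xi$ to $u_j$, and put $j$ into $M_i$. We call this a *shift of level $i$*. If afterwards $eu>\varepsilon$, stop with "failure".
- *Step 3.* If some level is crowded, take the highest crowded level $i$, set $M_i=\emptyset$, and return to Step 2.
- *Step 4.* For $i=0,\dots,\ell-1$, delete from $C_i$ every $j$ with $w_j>\eta_{i+1}$. Set $v_j=(\omega/\ell)\,|\{i\mid j\in C_i\}|$ for all $j$.
- *Step 5.* If $B$ is optimal for $P(u,v)$, output it together with $(u,v)$ and stop. Otherwise, make one pivot by the given rule and return to Step 1.

Steps 2 and 3 never decrease a slack. After Step 3 selects level $i$, every basic slack grows by at least $\eta_i$. Hence Step 3 returns to Step 2 at most twice between pivots. The scheme thus adds $O(n\ell)$ arithmetic operations and random draws to each iteration, apart from the update of the reduced costs.

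### EFFECT OF THE COST SHIFTS

A surcharge is imposed when a variable is small and lifted only when it has become much larger. The growth in between has to be paid for by the true objective. The argument below is that of Doob's upcrossing inequality [5].

**Lemma 3.1** *For $i=0,\dots,\ell-1$, at most $\eta_{\ell+1}/\eta_{i+1}$ insertions are made into $C_i$. The number of pivots is at most $T(m,n,\Gamma)$.*

*Proof.* Consider the run up to the end of any execution of Step 1. At that moment $eu\le\varepsilon$. Let $I_i$ be the number of insertions into $C_i$ so far. The number of deletions from $C_i$ is at least $I_i-n$. Put

$$\Phi=cx+\frac{\omega}{\ell}\sum_{i=0}^{\ell-1}\sum_{j\in C_i}w_j .$$

Initially $\Phi=cx^0$, and now $\Phi\ge cx\ge cx^0-Z$ by (3). The value of $\Phi$ changes in four ways.

- A pivot changes it by the change of $(c+v)x$, which is not positive.
- The shifts increase it by at most $\omega\varepsilon$ in total.
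- An insertion into $C_i$ increases it by at most $(\omega/\ell)\eta_i$.
- A deletion from $C_i$ decreases it by at least $(\omega/\ell)\eta_{i+1}$.

Therefore

$$-Z\le\omega\varepsilon+\frac{\omega}{\ell}\sum_{i=0}^{\ell-1}\bigl(\eta_iI_i-\eta_{i+1}(I_i-n)\bigr).$$

By (5) and $\ell\le n$, this gives

$$\sum_{i=0}^{\ell-1}(\eta_{i+1}-\eta_i)I_i\le\ell\varepsilon\Gamma+n\varepsilon\le\frac{\eta_{\ell+1}}2 .$$

Since $\eta_{i+1}-\eta_i\ge\eta_{i+1}/2$, the first assertion follows.

When Step 4 is reached, level 1 is not crowded, so every basic variable has $w_j>\eta_1$. Hence no basic variable belongs to $C_0$ at Step 5. The leaving variable has slack zero after the pivot and is inserted into $C_0$ in the next Step 1. The number of pivots is thus at most $\eta_{\ell+1}/\eta_1=T(m,n,\Gamma)$. □

### EFFECT OF THE BOUND SHIFTS

It remains to show that failure is unlikely. We first prove that our shifts cannot be made to cancel, even by an opponent who chooses which ones are applied.

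Let $\xi_j=G^{d_j}\zeta_j$, $j=1,\dots,n$, be independent copies of $\xi$. An ordering $j_1,\dots,j_n$ of the indices is *on-line* if each $j_t$ is determined by the pairs $(d_j,\zeta_j)$ of $j_1,\dots,j_{t-1}$. Conditionally on those pairs, the pair of $j_t$ has its original distribution. Write $S_t=\{j_1,\dots,j_t\}$.

**Lemma 3.2** *Fix $k\ge1$, vectors $p_0,p_1,\dots,p_n\in\mathbb R^k$ and an on-line ordering. With probability at least $1-n^{-k}/4$, there is no $t$ for which all of the following hold:*

1. *the vectors $p_j$, $j\in S_t$, span $\mathbb R^k$;*
2. *$d_j<L$ for all $j\in S_t$;*
3. *$p_0+\sum_{j\in S_t}\xi_jp_j=\sum_{j\in S_t}\theta_jp_j$ for some $\theta_j\in[-1,1]$.*

*Proof.* Suppose that such a $t$ exists. Put $q_j=G^{d_j}p_j$, so that $\xi_jp_j=\zeta_jq_j$. Choose a $k$-element set $Q\subset S_t$ maximizing $|\det[q_j]_{j\in Q}|$. This maximum is positive by condition 1.

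For $y\in\mathbb R^k$, let $\|y\|_Q$ be the largest absolute value of the coordinates of $y$ in the basis $(q_j)_{j\in Q}$. Cramer's rule gives

$$\|p_j\|_Q\le\|q_j\|_Q\le1,\qquad j\in S_t. \tag{7}$$

Let

$$X=\{j\in S_t\mid\|q_j\|_Q>1/G\}.$$

Note that $Q\subset X$. We bound the probabilities of two cases separately.

*Case 1: $|X|\ge7\lambda k$.* The norm $\|\cdot\|_Q$ is determined by $Q$ and the exponents $d_j<L$, $j\in Q$. It therefore belongs to a fixed list of at most $(nL)^k$ norms. Fix one norm $\|\cdot\|$ of this list. Call $j$ a *hit* if $d_j<L$ and $1/G<\|q_j\|\le1$, and an *overshoot* if $\|q_j\|>1$.

For each $j$, at most one value of $d_j$ gives a hit. If such a value exists, every larger value gives an overshoot. By (6), a hit is no more probable than an overshoot.

Define $Y_t=0$ if $S_t$ contains an overshoot. Otherwise, let $Y_t=2^r$, where $r$ is the number of hits in $S_t$. Since the ordering is on-line, $(Y_t)$ is a nonnegative supermartingale with $Y_0=1$. By the maximal inequality, it reaches $2^{7\lambda k}$ with probability at most $2^{-7\lambda k}$.

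In Case 1, condition 2 and (7) show that this happens for one norm in the list. As $n\le2^\lambda$ and $L\le2^{\lambda+1}$, Case 1 has probability at most

$$(nL)^k\,2^{-7\lambda k}\le n^{-k}\,2^{(1-4\lambda)k}\le n^{-k}/8 .$$

*Case 2: $|X|<7\lambda k$.* For $j\in S_t\setminus X$ we have $\|\zeta_jq_j\|_Q\le1$. Condition 3 and (7) then imply

$$\Bigl\|p_0+\sum_{j\in X}\zeta_jq_j\Bigr\|_Q\le2n. \tag{8}$$

Now fix sets $Q\subset X$ such that $(p_j)_{j\in Q}$ is a basis. The event (8) does not refer to the ordering. Condition on all $d_j$ and on the $\zeta_j$ with $j\notin Q$. Then (8) confines each of the $k$ independent numbers $\zeta_j$, $j\in Q$, to a fixed interval of length $4n$. Its probability is therefore at most $(5n/G)^k$.

There are at most $n^k$ choices of $Q$ and at most $n^{7\lambda k}$ choices of $X$. Hence Case 2 has probability at most

$$n^{-k}\left(\frac{5n^{3+7\lambda}}{G}\right)^k\le n^{-k}\left(5\cdot2^{3\lambda-9\lambda^2}\right)^k\le n^{-k}/8 .$$

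Adding the two bounds proves the lemma. □

The estimate does not depend on the lengths of the $p_j$ or on the angles between them. This is why no condition number of $A$ appears below.

A *phase of level $i$* begins whenever Step 3 empties $M_i$. It lasts until $M_i$ is emptied again, in which case we call it *complete*, or until the algorithm stops. Every shift of level $i$ belongs to such a phase, and each phase contains at most $n$ of them. We call a complete phase of level $i$ *unlucky* if none of the following occurs during it:

- (a) $i<\ell$ and an index is inserted into $C_i$;
- (b) a shift of a level higher than $i$ is made;
- (c) the shifts of levels lower than $i$ add up to more than $\eta_i$.

**Lemma 3.3** *For all $i$ and $r$, given that the $r$th phase of level $i$ begins, it is unlucky with probability at most $1/2$.*

*Proof.* Regard the random numbers as drawn in advance, one for each level, phase number and index, and revealed only when used. Fix the random choices of the pivot rule. Fix also all the numbers except $\xi_1,\dots,\xi_n$, those of the phase in question. This determines whether the phase begins and, if so, the state at its beginning. The order in which indices enter $M_i$ during the phase, followed by the remaining indices in increasing order, is an on-line ordering.

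Put $k=2^{i-1}$, and let $u^0$ be the value of $u$ at the beginning of the phase. If $i<\ell$, let $F$ be the set of basic indices with $w_j>\eta_{i+1}$ at that moment. If $i=\ell$, let $F=\emptyset$. In both cases

$$|F|\ge m-2k+1. \tag{9}$$

For $i<\ell$ this holds because level $i+1$ is not crowded, and for $i=\ell$ because $m<2^\ell$.

Suppose the phase is unlucky. From now on, $B$, $u$ and $w$ denote the values at its end, and $S$ denotes $M_i$ just before it is emptied. Put

$$J=\{j\in B\mid w_j>\eta_i\}.$$

Since level $i$ is crowded, $|J|\le m-k$.

We claim that $F\subset J$. Let $j\in F$. Slacks decrease only in pivots, so the claim is clear if the phase contains no pivot. Otherwise, $w_j>\eta_{i+1}$ at the first Step 4 of the phase, and $j\notin C_i$ after that step. Since (a) does not occur, $w_j>\eta_i$ at every later Step 1 of the phase. Hence $w_j>\eta_i$ at the end, which proves the claim.

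By (9), $|J\setminus F|\le k-1$. Thus $J$ belongs to a fixed family of at most $n^k$ sets, each of size at most $m-k$. For each set $J$ of this family, fix a $k\times m$ matrix $D_J$ of rank $k$ with $D_Ja_j=0$ for all $j\in J$.

Let $u'$ be the sum of the shifts of levels other than $i$ made during the phase. Since neither (b) nor (c) occurs, $0\le u'_j\le\eta_i$ for every $j$. Any variable that is basic at an execution of Step 2 in the phase belongs to $S$. Hence $B\subset S$, and both $w$ and $u'$ vanish outside $S$. Equation (2) now reads

$$\frac{b+Au^0}{\eta_i}+\sum_{j\in S}\xi_ja_j=\sum_{j\in S}\frac{w_j-u'_j}{\eta_i}\,a_j .$$

For $j\in S\setminus J$, the coefficient on the right lies in $[-1,1]$. Multiply by $D_J$, and put

$$p_0=D_J(b+Au^0)/\eta_i,\qquad p_j=D_Ja_j .$$

The terms with $j\in J$ vanish, and we obtain condition 3 of Lemma 3.2 with $S_t=S$. Condition 1 holds because $B\subset S$.

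Consequently, either $d_j=L$ for some $j$, or the exceptional event of Lemma 3.2 occurs for one of the sets $J$. The probability of this is at most

$$n2^{-L}+n^k\cdot n^{-k}/4\le1/2.\qquad\square$$

### THE TOTAL SHIFT

Phases of each level can be ended by shifts of both higher and lower levels. The thresholds (4) are spaced so that this feedback dies out.

**Theorem 3.4** *Suppose that (1) has an optimal solution, that $B^0$ is a feasible basis, and that $\varepsilon,\omega>0$ and $Z$ satisfy (3). Under every pivot rule, SHIFTED SIMPLEX stops after at most $T(m,n,\Gamma)$ pivots, and all basic slacks exceed $\eta_1$ before each pivot. With probability at least $1-1/n$, it outputs an admissible pair $(u,v)$ and an optimal basis of $P(u,v)$.*

*Proof.* The assertions about the pivots were shown in Lemma 3.1 and its proof. We need only bound the probability of failure.

Let $N_i$ be the number of phases of level $i$, and let $\nu_i$ be its expectation. It is finite, since $N_i\le2(T+1)$. Put $\beta_i=\eta_{\ell+1}/\eta_{i+1}\ge1$. We count the phases of level $i$ as follows.

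- At most one is not complete.
- Event (a) occurs in at most $\beta_i$ of them, by Lemma 3.1.
- Event (b) occurs in at most $n\sum_{h>i}N_h$ of them.
- Event (c) occurs in at most $(nH/\eta_i)\sum_{h<i}\eta_hN_h$ of them, since the shifts of level $h$ add up to at most $nH\eta_hN_h$.
- The rest are unlucky. By Lemma 3.3, their expected number is at most $\nu_i/2$.

Here $h$ ranges over the levels $1,\dots,\ell$. Taking expectations and rearranging, we have

$$\nu_i\le4\beta_i+2n\sum_{h>i}\nu_h+\frac{2nH}{\eta_i}\sum_{h<i}\eta_h\nu_h. \tag{10}$$

From (4),

$$\beta_h\le W^{i-h}\beta_i\quad(h>i),\qquad \eta_h\beta_h=4n\varepsilon\,W^{h-\ell-1}\quad(1\le h\le\ell). \tag{11}$$

Let $\mu=\max_i\nu_i/\beta_i$, and apply (10) to a level attaining this maximum. By (11) and $\sum_{r\ge1}W^{-r}\le2/W$,

$$\mu\le4+\frac{4n+4nH}{W}\,\mu\le4+\frac\mu2 .$$

Hence $\mu\le8$. The final value of $u$ therefore satisfies

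$$\mathrm E[eu]\le nH\sum_{i=1}^{\ell}\eta_i\nu_i\le8nH\cdot4n\varepsilon\cdot\frac2W=\frac\varepsilon n .$$

The algorithm fails only if $eu>\varepsilon$. By Markov's inequality, this has probability at most $1/n$. □

If we restart from $B^0$ after each failure, an output is obtained after at most $2T(m,n,\Gamma)$ pivots in expectation.

## 4 Consequences and limitations

### A BOUND FREE OF THE DATA

Suppose that the feasible set is bounded, that no variable vanishes on all of it, and that the objective is not constant on it. As in the computation of $\gamma$ in [17], we can find a feasible point maximizing each $x_j$ in polynomial time. We call (1) *normalized* if it is scaled so that each of these maxima equals 1 and $cx$ ranges over $[z^*,z^*+1]$.

Positive scaling preserves the set of improving variables and the outcome of the ratio test. The pivot rule may therefore still be evaluated in the original units, and the scaling only fixes the units of the tolerances. Let $x^\circ$ be the average of the $n$ maximizers, so that $x^\circ_j\ge1/n$ for all $j$.

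**Corollary 4.1** *Let (1) be normalized, let $0<\tau\le1$, and take $\varepsilon=\omega=\tau/(2n)$ and $Z=3/2$. Under every pivot rule, SHIFTED SIMPLEX makes at most $(3n/\tau)^{2\ell}\,2^{O(\log^5n)}$ pivots. With probability at least $1-1/n$, its last solution $\hat x$ gives a feasible point $(\hat x+n\varepsilon x^\circ)/(1+n\varepsilon)$ of (1) with value at most $z^*+\tau$.*

*Proof.* If $Ax=b$ and all $x_j\ge-\varepsilon$, then $(x+n\varepsilon x^\circ)/(1+n\varepsilon)$ is feasible. Its value is at least $z^*$, and $cx^\circ\le z^*+1$, so $cx\ge z^*-n\varepsilon$. Thus (3) holds, and $\Gamma\le(3n/\tau)^2$.

If the run succeeds, then $(c+v)\hat x\le(c+v)x^*$. Hence

$$c\hat x-z^*\le v(x^*-\hat x)\le\omega(m+\varepsilon)\le\tau/2 .$$

Mixing with $x^\circ$ gives a gap of at most $\tau/2+n\varepsilon=\tau$. □

### THE EXACT OPTIMAL BASIS

The bounds of [13, 14] take minima over all basic feasible solutions. With shifts, the optimal one suffices.

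Suppose that (1) has an optimal basis $B^*$ that is primal and dual nondegenerate, with dual slack vector $s^*$. We use the following quantities.

- $\delta^*$ is the smallest basic component of $x^*$.
- $\delta_D^*$ and $\gamma_D^*$ are the smallest and largest nonbasic components of $s^*$.
- $\kappa^*\ge1$ is the largest absolute value of an entry of $A_{B^*}^{-1}A$.
- $\gamma^0\le\gamma$ is the largest component of $x^0$ and $x^*$.

Unlike $\delta$, all of these can be computed in polynomial time for rational data. Nothing is assumed about the other bases.

**Corollary 4.2** *Under this nondegeneracy assumption, take $\varepsilon=\delta^*/(2\kappa^*)$, $\omega=\delta_D^*/(2m\kappa^*)$ and $Z=(m+1)\gamma^0\gamma_D^*$. Under every pivot rule, SHIFTED SIMPLEX outputs $B^*$ with probability at least $1-1/n$, after at most $T(m,n,\Gamma)$ pivots, where*

$$\Gamma=1+4m(m+1)(\kappa^*)^2\,\frac{\gamma^0}{\delta^*}\,\frac{\gamma_D^*}{\delta_D^*}.$$

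*Proof.* Whenever $Ax=b$, we have $cx-z^*=(s^*)^{\mathsf T}x$. The right-hand side of (3) is thus at most $\gamma_D^*(m\gamma^0+\varepsilon)\le Z$.

For admissible $(u,v)$, the basic slacks of $B^*$ in $P(u,v)$ are at least $\delta^*-\kappa^*\varepsilon>0$. Its nonbasic dual slacks are at least $\delta_D^*-m\kappa^*\omega>0$. Hence $B^*$ is the only optimal basis of $P(u,v)$, and Theorem 3.4 applies. □

Smaller tolerances and a larger $Z$ work as well, with the corresponding $\Gamma$. The algorithm therefore needs only bounds on these quantities.

### BOTH KINDS OF SHIFT ARE NEEDED

Consider the problem

$$\text{maximize } y_m\quad\text{subject to }\ \rho y_{j-1}\le y_j\le b_j-\rho y_{j-1},\quad j=1,\dots,m,$$

with $y_0=0$. Its $2m$ slack variables put it in the form (1). In the two instances below, the feasible set is a combinatorial cube, and the least-index rule started at $y=0$ visits all $2^m$ vertices [12, 15]. With $\varepsilon=1/10$ and $\omega=1/(5m)$, we may take $Z=2$ in both, so that $\Gamma=O(m)$.

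First let $\rho=1/3$ and $b_j=1$, and shift only the bounds. By induction, $-3\varepsilon/2\le y_j\le1+3\varepsilon/2$. The two variables of the $j$th pair then add up to at least $1/3-\varepsilon>0$, so exactly one of each pair is nonbasic. Thus every entering variable replaces its partner, as it does without shifts. The reduced costs are unchanged, and the rule still makes $2^m-1$ pivots.

Next let $\rho=1$ and $b_j=(2^j-1)/2^m$, and shift only the costs. Along any edge, a unit increase of the entering variable changes each $y_j$ by $0$ or $\pm1$, and changes $y_m$ by $\pm1$. Each of the $2m$ variables changes by at most 2. The cost shifts therefore alter a reduced cost by at most $4m\omega<1$, which preserves its sign. Again the rule makes $2^m-1$ pivots.

### WHAT IS NOT PROVED

Theorem 3.4 concerns the simplex algorithm with shifts. It gives no bound for the unmodified algorithm or for the diameter of the original polyhedron. Its dependence on the tolerances is through a power of $\Gamma$, so it does not give a quasi-polynomial exact algorithm for all linear programs. We have also not proved that the exponent $\ell$ is necessary.

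Finally, the result is asymptotic, and we report no numerical results. Already $G=2^{576}$ for $n=59$, the smallest size tested in [17], so our thresholds are far below floating-point precision. Whether a few levels of moderate ratio improve δ⁺ on practical instances remains to be examined.
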